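# A Direct NP-Hardness Proof for Deterministic Policies in MDPs with Relaxed Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

### Abstract

A lexicographic Markov decision process (LMDP) optimizes several discounted costs in order of priority, each up to a given slack. Pineda, Wray and Zilberstein proved that finding an optimal deterministic stationary policy is NP-hard, using an inductive reduction from constrained MDPs and a hardness theorem for those. We give a short proof that needs neither. An agent moves on a graph, the first objective counts its moves, and the second is the negative of the first. The optimal policies then trace longest simple paths. This proves hardness for every fixed rational discount factor in $(0,1)$, with two cost functions and deterministic transitions. When the discount factor is part of the input, it proves strong NP-hardness.

## Introduction

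Planning problems often come with ranked objectives, where some loss in one objective is acceptable if it helps the next. Wray *et al.* (2015) introduced LMDPs to model such preferences. Pineda *et al.* (2015) formulated the problem as a sequence of shrinking policy sets. They showed that optimal randomized policies can be found in polynomial time, whereas finding optimal deterministic policies is NP-hard.

Their hardness proof is the only one we know of for LMDPs, and it has two layers. It first solves a constrained MDP (CMDP) through a sequence of LMDPs, with an induction to track the policy sets. It then invokes the NP-hardness of CMDPs, which Feinberg (2000) obtained from the Hamiltonian cycle problem.

The idea of reading a deterministic policy as a route in a graph goes back to Filar and Krass (1994), and it underlies Feinberg's result. Savas *et al.* (2021) used Hamiltonian paths to prove hardness of discounted planning under a reachability constraint. A different line of work uses subset sum to prove hardness of multi-objective problems (Chatterjee *et al.* 2006; Delgrange *et al.* 2020).

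In this paper we apply the route idea directly to LMDPs. Our observation is that a single slack can exclude exactly the policies that never stop, and every other policy follows a simple path. The only outside fact in the resulting proof is the NP-completeness of Hamiltonian path. We also show that two actions suffice. Finally, although the hardness proof no longer needs it, we recover the reduction from CMDPs with one LMDP in place of a sequence.

## Problem Definition

We use the model of Pineda *et al.* (2015). An instance consists of:

- finite sets $S$ of states and $A$ of actions, and an initial state $s_0$;
- transition probabilities $\mathcal T(s' \mid s,a)$;
- cost functions $C_1,\dots,C_k$ on $S\times A$, in decreasing order of priority;
- a discount factor $\gamma\in[0,1)$.

All input numbers are rational. As in that paper, a *deterministic policy* is a map $\pi:S\to A$, so it is stationary. Throughout, "policy" means such a map. Its values are

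$$V_i^\pi=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,C_i(s_t,\pi(s_t))\Big],$$

where the process starts at the initial state.

### Relaxed lexicographic preferences

Each cost function $C_i$ has a slack $\delta_i\ge0$. Let $\Pi_0$ be the set of all policies, and for $i=1,\dots,k$ put

$$\hat V_i=\min_{\pi\in\Pi_{i-1}}V_i^\pi,\qquad \Pi_i=\{\pi\in\Pi_{i-1}: V_i^\pi\le\hat V_i+\delta_i\}.$$

The *optimal* policies are the members of $\Pi_k$. (Equation 4 of Pineda *et al.* shifts the index of the slack by one. We pair $\delta_i$ with $C_i$, as their text and algorithms do.)

## Connections with Longest Paths

Let $G$ be an undirected graph without loops, with $n\ge2$ vertices and a start vertex $s_0$. For $\gamma\in(0,1)$, define an LMDP as follows.

- The states are the vertices of $G$, and so are the actions.
- If $a$ is adjacent to $s$, action $a$ in state $s$ *moves* to $a$ at cost $C_1=1$. Otherwise it *stays* at $s$ at cost $C_1=0$.
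- The second cost function is $C_2=-C_1$.

For $L\in\{0,1,2,\dots,\infty\}$, write $f(L)=\sum_{0\le t<L}\gamma^t$. This function is strictly increasing.

**Proposition 1.** *If $f(n-1)\le\delta_1<f(\infty)$ and $\delta_2=0$, then every optimal policy traces a longest simple path of $G$ starting at $s_0$.*

*Proof.* A policy that stays once stays forever. So a policy that makes $L$ moves in total has $V_1=f(L)$ and $V_2=-f(L)$.

If a move returns to an earlier vertex, the policy repeats that cycle forever and $L=\infty$. Otherwise the policy traces a simple path and $L\le n-1$. Every simple path from $s_0$ is traced by some policy: choose the next vertex along the path, and stay at the last one.

Staying at $s_0$ gives $\hat V_1=0$. By the choice of $\delta_1$, the set $\Pi_1$ therefore consists of the policies with finite $L$. Among these, minimizing $V_2=-f(L)$ maximizes $L$. □

The hardness result of Pineda *et al.* (2015, Lemma 1) follows, with added restrictions on the instances.

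**Theorem 1.** *For every fixed rational $\gamma\in(0,1)$, finding an optimal deterministic policy for an LMDP is NP-hard in $\max(|S|,|A|,k)$. This holds even with $k=2$, deterministic transitions, and costs in $\{-1,0,1\}$. If $\gamma$ is part of the input, the problem is strongly NP-hard under the same restrictions.*

*Proof.* Deciding whether a graph has a Hamiltonian path from a given vertex is NP-complete (Garey and Johnson 1979, problem GT39). By Proposition 1, such a path exists if and only if the optimal policy we are given makes $n-1$ moves.

The LMDP has $\max(|S|,|A|,k)=n$. For fixed $\gamma$, take $\delta_1=f(n-1)$, which has $O(n)$ bits, so the instance is built in time polynomial in $n$. For strong hardness, take $\gamma=1-1/n$ and $\delta_1=n-1$. Then $f(n-1)\le n-1<n=f(\infty)$, and no numerator or denominator in the instance exceeds $n$ in absolute value. □

This completes the proof of the main result, and nothing below is needed for it. The case $\gamma=0$ must be excluded, since then only the first action matters. Negative costs are inessential: replacing $C_2$ by $1-C_1$ adds the same constant to $V_2$ for every policy.

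### Hardness with two actions

The construction lets both $|S|$ and $|A|$ grow. Having the agent spell its action one bit at a time removes the second dependence.

**Corollary 1.** *For every fixed rational $\gamma\in(0,1)$, the problem remains NP-hard with $|A|=k=2$ and deterministic transitions.*

*Proof.* Give the vertices distinct names of $d=\lceil\log_2n\rceil$ bits. Use the states $(v,w)$, where $v$ is a vertex and $w$ is a bit string of length less than $d$. There are fewer than $2n^2$ of them. The initial state is $(s_0,\varepsilon)$, where $\varepsilon$ is the empty string.

Action $b\in\{0,1\}$ appends $b$ to $w$ at zero cost, unless the result has length $d$. In that case, if the result names a neighbor $a$ of $v$, the agent moves to $(a,\varepsilon)$ at cost $(1,-1)$. Otherwise it returns to $(v,\varepsilon)$ at zero cost, which counts as staying.

A policy spells one fixed word at each vertex, and these words can be chosen independently. The possible routes are thus the same as before. A route with $L$ moves now has $V_1=-V_2=g(L)$, where $g(L)=\sum_{0\le t<L}\gamma^{dt+d-1}$. Since $g(0)=0$ and $g$ is strictly increasing, the proof of Proposition 1 applies with $g$ in place of $f$. The slack $\delta_1=g(n-1)$ has $O(n\log n)$ bits. □

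Unless P = NP, these parameters cannot be reduced further. With one action there is one policy. With one cost function the problem is an ordinary MDP, solvable in polynomial time (Papadimitriou and Tsitsiklis 1987). With a bounded number of states, all $|A|^{|S|}$ policies can be evaluated in polynomial time.

## Connections with Constrained MDPs

A CMDP (Altman 1999) asks for a policy that minimizes $V_1$ subject to $V_j\le T_j$ for $j=2,\dots,k$. Pineda *et al.* also showed that CMDPs and LMDPs are computationally equivalent. One direction, their CM-Map algorithm, follows the definition: $\hat V_i$ is the optimum of the CMDP that minimizes $V_i$ with targets $\hat V_j+\delta_j$ for $j<i$.

For the other direction they solve $k$ LMDPs, because a slack is measured from a minimum that is not known in advance. We avoid this by adding an option that makes those minima zero.

**Proposition 2.** *Over deterministic policies, a CMDP with $\gamma\in(0,1)$ reduces in polynomial time to a single LMDP with one more state and the same number of cost functions.*

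*Proof.* Add a constant $c$ to all costs, and $c/(1-\gamma)$ to all targets, so that the costs are nonnegative. If a target is now negative, the CMDP is infeasible, so assume none is. We may also assume $|A|\ge2$, since otherwise there is only one policy to check.

Let $M=1+\max_{s,a}C_1(s,a)$, and add a new initial state. There one action *quits*: it loops, at cost $M$ under $C_1$ and zero under the other cost functions. Every other action *enters* $s_0$ at zero cost. Rank the cost functions as $C_2,\dots,C_k,C_1$, with slacks $\gamma T_2,\dots,\gamma T_k,0$.

A quitting policy has value zero under $C_2,\dots,C_k$. It therefore survives the first $k-1$ stages and makes each of their minima zero. An entering policy has $\gamma$ times its CMDP values, so it survives these stages exactly when it meets all the targets.

Under $C_1$, entering costs less than $M/(1-\gamma)$, which is the cost of quitting. Hence an optimal LMDP policy quits if the CMDP is infeasible, and otherwise restricts to an optimal CMDP policy. □

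## Comparison with Earlier Proofs

The proof of Pineda *et al.* needs an adaptive sequence of LMDPs, an invariant relating their policy sets, and Feinberg's theorem. Proposition 1 replaces all three. In particular, the combinatorial work that Feinberg's theorem supplied is carried out in its proof. The only property of discounting it uses is that $f$ increases strictly.

The closest construction is that of Savas *et al.* (2021), whose states are also the vertices of a Hamiltonian path instance. They require policies to maximize the probability of reaching a target, an undiscounted condition that is not among the LMDP objectives. In our construction the slack does the job of that condition, and no target state is needed.

The subset sum reduction of Delgrange *et al.* (2020) is also short, and it can be adapted to LMDPs. It uses random branching, auxiliary initial and terminal states, and probabilities that encode large integers, and it gives only weak NP-hardness. Our basic construction uses none of these devices, and it gives strong NP-hardness when $\gamma$ is part of the input.

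## Conclusion

An LMDP whose two objectives are the discounted number of moves and its negative computes a longest simple path, given a suitable slack. This proves that finding optimal deterministic policies is NP-hard without passing through constrained MDPs. The argument relies on policies being maps from states to actions, as they are in the original theorem. It makes no claim about history-dependent policies.
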